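# Spectral Twins: Sharp Limits on Eigenvalue Bounds for Wasserstein Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein Wormhole embeds point clouds so that squared Euclidean distances approximate optimal transport (OT) distances. Its theory bounds the best achievable error through the negative spectrum of the double-centered distance matrix. We determine how far such bounds can be improved when distances are at most $1$ and the embedding dimension is unrestricted. For every large power of two $N$, we construct two cohorts of $N$ point clouds in $\mathbb R^3$ that share all eigenvalues and all negative eigenvectors, yet have optimal mean squared errors of order $1/N$ and $1/\log N$. This exponential gap is the largest possible: if one of two cospectral matrices has error $s$, the other has error $O(1/\log(1/s))$. We also determine what is guaranteed by the published lower bound $\mathbf L$, the sum of squared negative eigenvalues. If $\mathbf L\le\tau N$ with $\tau\le1$ and $N$ large, the worst-case error is $\Theta(\min\{\tau,\sqrt\tau/\log N\})$. The error tends to zero whenever $\mathbf L\le N^{1+o(1)}$, and the exponent $1$ cannot be raised.

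## 1 Introduction

Comparing a large cohort of distributions by OT requires a quadratic number of transport problems. Wasserstein Wormhole (Haviv et al., 2024) avoids this cost by learning one vector per point cloud and reading distances off the vectors. OT distances are not Euclidean, so some error remains however good the encoder is. Knowing this error tells us whether a poor fit is due to the model or to the data.

The usual diagnostic, inherited from multidimensional scaling (MDS), is the spectrum of the double-centered distance matrix. Haviv et al. place the optimal stress between a lower bound $\mathbf L$ and an upper bound $\mathbf U$, both computed from the negative eigenpairs. The two differ by factors of roughly 8 to 20 in their experiments, and can differ by a factor of order $N$ on $N$ point clouds. One might hope that a better formula, perhaps using the positive eigenvalues too, would close the gap.

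Here, we show that no such formula exists. We construct *spectral twins*, two cohorts with the same eigenvalues and the same negative eigenvectors. The first has optimal stress at most $2\mathbf L$. The second has optimal stress of order $\mathbf L\cdot N/\log N$.

We then prove that the gap between their mean squared errors is extremal for bounded distance matrices. This requires a new upper bound, since $\mathbf U$ certifies only a constant error on the twins. We obtain it from an embedding that shrinks each point by its own amount, analyzed by a sphere-packing argument.

The same embedding shows when a small negative spectrum implies a good fit. We find the exact worst-case order for $\mathbf L\le N$, and the exact exponent of $N$ beyond which vanishing error is no longer guaranteed.

## 2 Prior Work

Tsang & Pereira (2014) expand the stress of an embedding in terms of its residual Gram matrix. They derive a lower bound involving the trace and an upper bound that loses a factor of order $N$. Sonthalia et al. (2021) explain why classical MDS deteriorates as dimensions are added, and compute a lower bound by relaxing a zero diagonal to a zero trace. Both lower bounds depend only on eigenvalues, so our construction limits them as well. Lim & Mémoli (2022) bound the distortion of classical MDS by the sum of the negative eigenvalues. We are not aware of an earlier eigenvalue bound that certifies vanishing error on the twins.

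Bakshi et al. (2020) and Nenadov & Verlinde (2026) test positive semidefiniteness (PSD) from random submatrices. The former ask what closeness to the PSD cone implies about the distortion of a metric. Theorems 5.2 and 5.3 address the analogous question for stress. In a similar spirit, Jin et al. (2025) show that graphs whose least eigenvalue is small in magnitude are close to unions of cliques.

Our proofs adapt several known ideas. Encoding a metric by chains of points in $\mathbb R^3$ is due to Andoni et al. (2018), and we add a fixed-point step to make the encoding exact. The examples use small-bias sets (Naor & Naor, 1993) and incoherent vectors built from polynomials (DeVore, 2007). The upper bounds use the covering-and-averaging argument of Blichfeldt (1929) and Rankin (1955), and a tensor-power inequality of the type used by Welch (1974) and Sidelnikov (1974).

## 3 Preliminaries

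### 3.1 Optimal Transport

Point clouds carry uniform weights, and the ground cost is squared Euclidean distance. For clouds $X,Y$ of $n$ points each,
$$W_2^2(X,Y)=\min_{\pi}\frac1n\sum_{p\in X}\|p-\pi(p)\|^2,$$
where $\pi$ ranges over bijections. Wormhole is trained on the Sinkhorn divergence
$$S_\varepsilon(X,Y)=W_\varepsilon(X,Y)-\tfrac12W_\varepsilon(X,X)-\tfrac12W_\varepsilon(Y,Y),$$
where $W_\varepsilon$ is the entropically regularized cost.

**Definition 3.1.** A matrix is *realizable* if it is the pairwise $W_2^2$ matrix of equal-size point clouds in $\mathbb R^3$, and is also the pairwise $S_\varepsilon$ matrix of such clouds for every sufficiently small $\varepsilon>0$. The clouds may repeat and may depend on $\varepsilon$.

### 3.2 Multi-dimensional Scaling

A *distance matrix* $D$ is a symmetric non-negative $N\times N$ matrix with zero diagonal, where $N\ge2$. It is *normalized* if its entries are at most $1$. It is a Euclidean distance matrix (EDM) if $D_{xy}=\|\alpha_x-\alpha_y\|^2$ for vectors $\alpha_x$ in some dimension. The optimal stress and optimal mean squared error are
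$$\mathcal L^*(D)=\min_{E\text{ an EDM}}\|D-E\|_F^2,\qquad s(D)=\mathcal L^*(D)/N^2 .$$

The *criterion matrix* is $F=-JDJ$, where $J=I-\mathbf 1\mathbf 1^\top/N$. Two distance matrices are *cospectral* if their criterion matrices have the same eigenvalues, with multiplicity. For symmetric $B$, put
$$\mathcal K(B)_{xy}=\tfrac12(B_{xx}+B_{yy})-B_{xy}.$$
Then $D=\mathcal K(F)$ and $-J\mathcal K(B)J=JBJ$. The EDMs are exactly the matrices $\mathcal K(B)$ with $B$ PSD. If $D$ is normalized, then
$$|F_{xy}|\le2,\qquad \|F\|_F<N,\qquad \operatorname{tr}F=\mathbf 1^\top D\mathbf 1/N\le N,\qquad s(D)<1. \tag{1}$$

Split $F=F_+-F_-$ into its positive and negative parts, and let $d_x=(F_-)_{xx}$. The bounds of Haviv et al. (2024, Theorems 5.1 and 5.2) read
$$\mathbf L:=\|F_-\|_F^2\ \le\ \mathcal L^*\ \le\ \mathbf U:=\mathbf L+\tfrac14\sum_{x,y}(d_x+d_y)^2. \tag{2}$$
Since $\sum_xd_x^2\le\mathbf L$, we have $\mathbf U\le(N+1)\mathbf L$.

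Throughout, $c$ and $C$ denote positive absolute constants, and logarithms are natural unless a base is shown.

## 4 Spectral Twins

The spectrum records how much positive and negative mass $F$ has, but not which point clouds carry it. Small positive eigenvalues can offset negative ones cheaply only when both are carried by the same clouds. We therefore split a cohort into two halves with the same negative part. The first twin divides its small positive eigenvalues evenly between the halves. The second gives them all to one half.

**Theorem 4.1 (Spectral Twins).** *For every sufficiently large power of two $N$, there are realizable, cospectral $N\times N$ distance matrices $D,D'$ with off-diagonal entries in $[\frac25,\frac35]$ such that $F_-=F'_-$, $\mathbf L=N/1600$, and*
$$\mathcal L^*(D)\le2\mathbf L,\qquad \mathcal L^*(D')\ge \frac{cN^2}{\log N}.$$
*Each cloud can be taken to have $O(N^3)$ points.*

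Consider any valid bounds computed from the eigenvalues of $F$ and the matrix $F_-$. They take the same values on both twins. The lower bound is therefore at most $2\mathbf L$ and the upper bound at least $cN^2/\log N$. This holds even if the bounds need only be valid for Wasserstein matrices of 3D point clouds.

| Cohort | Lower bound $\mathbf L$ | Optimal stress | Upper bound of Theorem 5.1 | Upper bound $\mathbf U$ |
|---|---|---|---|---|
| $D$ | $N/1600$ | $\Theta(N)$ | $O(N^2/\log N)$ | $\mathbf L+N^2/6400$ |
| $D'$ | $N/1600$ | $\Theta(N^2/\log N)$ | $O(N^2/\log N)$ | $\mathbf L+N^2/6400$ |

*Table 1. Bounds and optimal stress for the twins.*

## 5 What the Spectrum Can Certify

We next show that the gap cannot be widened. Define
$$\mathbf T=\min\{\|F-G\|_F^2:\ G\text{ PSD},\ \operatorname{tr}G\le N\}.$$
The feasible set is invariant under orthogonal conjugation, so $\mathbf T$ depends only on the eigenvalues of $F$. It is a variant of the trace bounds in Section 2, and the new part of the next theorem is the upper estimate.

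**Theorem 5.1 (Upper Bound from All Eigenvalues).** *Every normalized distance matrix satisfies*
$$\frac{\mathbf T}{N^2}\le s(D)\le\frac{C}{\log(N^2/\mathbf T)}.$$
*Consequently, normalized cospectral matrices satisfy $s(D')\le C/\log(1/s(D))$. We read $C/\infty$ as $0$.*

The twins have $\mathbf T=\mathbf L$. A single spectrum thus attains both ends of this range, up to constants.

The negative eigenvalues alone say less. From (2), the condition $\mathbf L\le\tau N$ gives $s(D)\le2\tau$, which is vacuous once $\tau\ge\frac12$. A much stronger statement holds.

**Theorem 5.2 (Upper Bound from Negative Eigenvalues).** *If $D$ is a normalized distance matrix and $\mathbf L\le\tau N$ with $\tau>0$, then*
$$s(D)\le C\min\left\{\tau,\ \frac{\log(1+\sqrt\tau)}{\log N}\right\}.$$

**Theorem 5.3 (Lower Bounds).**

*(a) For every sufficiently large $N$ and every $0<\tau\le1$, some normalized realizable $D$ has $\mathbf L\le\tau N$ and*
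$$s(D)\ge c\min\{\tau,\sqrt\tau/\log N\}.$$

*(b) For every integer $t\ge2$ and prime $q\ge6t$, some normalized realizable $D$ of size $N=q^{t+1}$ has*
$$\mathbf L\le N^{1+2/(t+1)},\qquad s(D)\ge \frac1{144t^2}.$$

Part (a) matches Theorem 5.2 for all $\tau\le1$. In particular, the estimate $\mathcal L^*=O(N\mathbf L)$ is sharp for $\tau\le1/\log^2N$ and improves beyond that point. Part (b) locates the threshold. The condition $\mathbf L\le N^{1+o(1)}$ forces $s(D)\to0$, whereas $\mathbf L\le N^{1+\gamma}$ does not for any fixed $\gamma>0$.

Both upper bounds start from a PSD matrix $G$ close to $F$. Its Gram vectors have nearly the right inner products but may be too long. We shorten each vector mainly along directions of low variance, which changes the inner products little. This fails for a vector that is already too long in the $m$ leading directions. Many such vectors would have to crowd together, however, and would force a negative entry in $D$. The argument works for logarithmically large $m$, which explains the rates. Complete proofs are in the Supplementary Materials.

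## 6 Discussion

For normalized distance matrices, the eigenvalues confine the optimal error to an interval of the form $[u,\,C/\log(1/u)]$. In the worst case, adding the negative eigenvectors does not narrow this interval. A sharper diagnostic must use other information, such as the positive eigenvectors.

Our results are asymptotic and worst-case, and we have not optimized constants. They do not conflict with the accuracy of Wormhole on real datasets. We measure error relative to the largest OT distance in the cohort, which in our examples is much smaller than the squared diameter of a cloud. The examples require three dimensions and, for $S_\varepsilon$, small regularization.

The exact order for large $\tau$ remains open. At $\tau=N^\gamma$ with fixed $0<\gamma\le1$, our examples give error of order $\gamma^2$, while our upper bound is of order $\gamma$. Improving the upper bound would also improve a classical estimate for nearly orthogonal vectors (Section B.4).

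# Supplementary Materials

## A Realizing Distance Matrices by Point Clouds

Call $D$ a *strict metric* if its off-diagonal entries are positive and $D_{xz}<D_{xy}+D_{yz}$ for all distinct $x,y,z$.

**Lemma A.1.** *Every strict metric is realizable, as is every matrix obtained from one by repeating indices. If the off-diagonal entries lie in $[\frac25,\frac35]$, clouds of $O(N^3)$ points suffice.*

*Proof.* Choose $\delta>0$ so that every matrix in the box
$$\mathcal M=\{M\text{ symmetric with zero diagonal}:\ \max_{i,j}|M_{ij}-D_{ij}|\le\delta\}$$
is a metric. Choose $H$ with $H^2>\max_{i,j} D_{ij}+\delta$. For $M\in\mathcal M$, let $Y_i\subset\mathbb R^3$ be the union of

- the lower segment $\{(u,iH,0):H\le u\le NH\}$,
- the upper segment $\{(iH,u,H):H\le u\le NH\}$,
- the connector $\{(iH,iH,u):0\le u\le H\}$,
- the spurs $\{(jH,iH,u):0\le u\le H-\sqrt{M_{ij}}\}$ for $j>i$.

For $i<j$, the tip of spur $j$ of $Y_i$ is at distance $\sqrt{M_{ij}}$ from the upper segment of $Y_j$. Every other pair of segments from $Y_i$ and $Y_j$ is separated by at least $H$ in some coordinate. Thus $\operatorname{dist}(Y_i,Y_j)^2=M_{ij}$.

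Cut the horizontal segments into pieces of length $H$. Divide each piece, connector and spur into $K$ equal parts, and let $B$ be the set of all their endpoints. Its size $n+1=O(N^2K)$ does not depend on $M$, and its points vary continuously with $M$. Put
$$p_i=(iH,iH,0),\qquad X_i=\sqrt n\,(B\setminus\{p_i\}).$$

Iterating a bijection $B\setminus\{p_i\}\to B\setminus\{p_j\}$ from $p_j$ traces a path that ends at $p_i$. Conversely, every simple path from $p_j$ to $p_i$ gives a bijection that fixes all other points. Hence $W_2^2(X_i,X_j)$ is the least sum of squared step lengths along such a path.

The triangle inequality for $M$ shows that this sum is at least $M_{ij}$. Walking within $Y_j$, crossing the gap, and walking within $Y_i$ takes at most $2NK$ further steps, each of length at most $H/K$. Therefore
$$M_{ij}\le W_2^2(X_i,X_j)\le M_{ij}+2NH^2/K .$$

Take $K=\lceil4NH^2/\delta\rceil$, and let $\Phi(M)$ be the $W_2^2$ matrix of the clouds. The map $M\mapsto D+M-\Phi(M)$ is continuous and sends $\mathcal M$ into itself. By Brouwer's theorem it has a fixed point, where $\Phi(M)=D$.

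The entropy of a coupling is bounded in terms of $n$ alone. For small $\varepsilon$ we therefore have $|S_\varepsilon-W_2^2|\le\delta/2$ uniformly over the clouds, and the same fixed-point argument applies to $S_\varepsilon$. Repeated indices are realized by repeated clouds. For entries in $[\frac25,\frac35]$, take $\delta=\frac1{20}$ and $H=1$. ∎

## B Error Lower Bounds

Write $\|Z\|_{\rm off}$ for the Frobenius norm of the off-diagonal part of $Z$. For an index set $V$, let $\mathbf 1_V$ be its indicator vector and $I_V=\operatorname{diag}(\mathbf 1_V)$.

**Lemma B.1.** *Let $D$ be a distance matrix.*

*(i) If $Z$ is PSD and $Z\mathbf 1=0$, then $\langle Z,D\rangle\le\|Z\|_{\rm off}\sqrt{\mathcal L^*(D)}$.*

*(ii) If $D=E-\beta(\mathbf 1_V\mathbf 1_V^\top-I_V)$ with $E$ an EDM and $\beta\ge0$, then $\mathbf L\le\beta^2|V|$.*

*Proof.* (i) We have $\langle Z,\mathcal K(B)\rangle=-\langle Z,B\rangle$, so $\langle Z,E\rangle\le0$ for every EDM $E$. Hence $\langle Z,D\rangle\le\langle Z,D-E\rangle$. Since $D-E$ has zero diagonal, Cauchy–Schwarz gives the claim.

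(ii) The matrix $F+\beta JI_VJ$ is PSD, and $\mathbf L$ is the squared distance from $F$ to the PSD cone. ∎

**Lemma B.2.** *Let $n=2^k$ be large, and let $m$ be the power of two in $[400\log n,800\log n)$. There are distinct non-trivial characters $w_1,\dots,w_m:\mathbb F_2^k\to\{\pm1\}$ such that*
$$\Gamma_{xy}=\frac1m\sum_jw_j(x)w_j(y)$$
*satisfies $|\Gamma_{xy}|\le\frac1{10}$ for all $x\ne y$.*

*Proof.* Choose the characters independently and uniformly. The entry $\Gamma_{xy}$ depends only on $x+y$. By Hoeffding's inequality, each non-zero value of $x+y$ violates the bound with probability at most $2e^{-m/200}\le2/n^2$. A trivial or repeated character occurs with probability at most $m^2/n$. For large $n$, the total failure probability is below $1$. ∎

### B.1 Proof of Theorem 4.1

Let $N=2n$, and take $\Gamma$ from Lemma B.2. Choose three disjoint sets of $n/4$ characters, avoiding the trivial character and all $w_j$. Let $P,P',Q$ be the orthogonal projections onto their spans. Each has constant diagonal $\frac14$ and entries at most $\frac14$ in magnitude. Define the block-diagonal matrices
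$$F=\Big(\frac\Gamma2+\frac{P-Q}{20}\Big)\oplus\Big(\frac\Gamma2+\frac{P'-Q}{20}\Big),$$
$$F'=\Big(\frac\Gamma2+\frac{P+P'-Q}{20}\Big)\oplus\Big(\frac\Gamma2-\frac{Q}{20}\Big).$$
Both annihilate $\mathbf 1$, so they are the criterion matrices of $D=\mathcal K(F)$ and $D'=\mathcal K(F')$.

Their diagonal entries are within $\frac1{80}$ of $\frac12$, and their other entries are at most $\frac7{80}$ in magnitude. The off-diagonal entries of $D$ and $D'$ therefore lie in $[\frac25,\frac35]$, and Lemma A.1 applies.

The non-zero eigenvalues of both matrices are $n/(2m)$, with multiplicity $2m$, and $\pm\frac1{20}$, each with multiplicity $n/2$. Both have negative part $(Q\oplus Q)/20$. This gives $\mathbf L=N/1600$ and $\mathbf U=\mathbf L+N^2/6400$. Since $\operatorname{tr}F_+\le N$, we also have $\mathbf T=\mathbf L$.

For the first twin, use the EDM $\mathcal K(\frac\Gamma2\oplus\frac\Gamma2)$. The matrices $P-Q$ and $P'-Q$ have zero diagonal, so its stress is
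$$\frac{\|P-Q\|_F^2+\|P'-Q\|_F^2}{400}=\frac n{400}=2\mathbf L .$$

For the second twin, let $\Pi$ project onto the span of $\mathbf 1,w_1,\dots,w_m$, and take $Z=0\oplus(I-\Pi)$. Then
$$\langle Z,D'\rangle=-\langle Z,F'\rangle=\frac{\operatorname{tr}Q}{20}=\frac N{160},\qquad \|Z\|_{\rm off}^2\le \|\Pi\|_F^2=m+1 .$$
Lemma B.1(i) gives $\mathcal L^*(D')\ge N^2/(160^2(m+1))$. ∎

### B.2 Proof of Theorem 5.3(a)

First let $N=2n$ be a large power of two. Take $m\ge1000$ and $w_j$ from Lemma B.2, and set
$$\beta=\sqrt\tau/10,\qquad \rho=\max\{2\beta,100/m\}\le\tfrac15,\qquad \omega=\sqrt{\rho/m}\le\rho/10 .$$

The indices consist of $V_0=\mathbb F_2^k$ and groups $V_1,\dots,V_m$ of size $n/m$ each. Place $x\in V_0$ at $u_x=\omega(w_1(x),\dots,w_m(x))$. For $j\ge1$, place every $y\in V_j$ at the basis vector $u_y=e_j$. Let $E$ be the EDM of these points, and define
$$D^\circ=E-\beta(\mathbf 1_{V_0}\mathbf 1_{V_0}^\top-I_{V_0}),\qquad D=D^\circ/2 .$$

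The off-diagonal entries of $D^\circ$ lie in $[1.3\rho,2.2\rho]$ within $V_0$, and in $[1+0.8\rho,1+1.2\rho]$ between $V_0$ and any group. Entries between different groups equal $2$. After each group is collapsed to one index, these ranges give a strict metric. So $D$ is normalized and realizable. Lemma B.1(ii) gives $\mathbf L\le\beta^2n/4=\tau N/800$.

Let $\nu_j$ be the uniform probability vector on $V_j$. For $x\in V_0$, put
$$z_x=\mathbf 1_{\{x\}}-\nu_0-\omega\sum_{j=1}^mw_j(x)(\nu_j-\nu_0),\qquad Z=\frac1n\sum_{x\in V_0}z_xz_x^\top .$$
We have $\sum_az_x(a)=0$ and $\sum_az_x(a)u_a=0$. Hence $Z$ is PSD, $Z\mathbf 1=0$ and $\langle Z,E\rangle=0$.

The function $\sigma_x=\omega\sum_jw_j(x)$ has mean $0$ and mean square $\rho$ on $V_0$. Orthogonality of characters gives, for $a\neq b$,
$$n^2Z_{ab}=\begin{cases}\sigma_a+\sigma_b+\rho-1,&a,b\in V_0,\\ -\omega m\,(w_j(a)+\omega),&a\in V_0,\ b\in V_j,\ j\ge1,\\ \rho m\,\mathbf 1[i=j],&a\in V_i,\ b\in V_j,\ i,j\ge1.\end{cases}$$
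It follows that
$$\langle Z,D^\circ\rangle=\beta(1-\rho)(1-1/n)\ge\beta/2,$$
$$n^2\|Z\|_{\rm off}^2\le(1+\rho^2)+2\rho m(1+\omega^2)+\rho^2m\le6\rho m .$$
By Lemma B.1(i),
$$s(D)\ge\frac{\beta^2}{384\rho m}=\frac{\beta^2}{384\max\{2\beta m,100\}}\ge c\min\Big\{\tau,\frac{\sqrt\tau}{\log N}\Big\}.$$

For general $N$, start from the largest power of two not exceeding $N$, and duplicate some indices once. The optimal stress does not decrease, so $s$ falls by a factor of at most $4$. In the decomposition $D=(D-F_-)+F_-$, the first term is negative semidefinite on $\mathbf 1^\perp$, and duplication preserves this property. The squared norm of the second term grows by a factor of at most $4$. Hence $\mathbf L$ also grows by a factor of at most $4$, and stays below $\tau N$. ∎

### B.3 Proof of Theorem 5.3(b)

Index the cohort by the $N=q^{t+1}$ polynomials of degree at most $t$ over $\mathbb F_q$. Let $r(x,y)$ count the points at which $x$ and $y$ agree, so that $r(x,y)\le t$ for $x\ne y$. Set
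$$D_{xy}=1-\frac{r(x,y)}{3t}\quad(x\ne y).$$
These entries lie in $[\frac23,1]$, so $D$ is normalized and realizable.

The matrix $E_{xy}=(q-r(x,y))/(3t)$ is the EDM of the indicator vectors of the graphs of the polynomials, scaled by $(6t)^{-1/2}$. We have
$$D=E-\beta(\mathbf 1\mathbf 1^\top-I),\qquad \beta=\frac q{3t}-1\in\Big[\frac q{6t},q\Big].$$
Lemma B.1(ii) gives $\mathbf L\le q^2N=N^{1+2/(t+1)}$.

Let $\Pi$ project onto the span of the $q^2$ functions $x\mapsto\mathbf 1[x(u)=v]$, where $u,v\in\mathbb F_q$. This span contains $\mathbf 1$ and the columns of $E$. For $Z=I-\Pi$,
$$\langle Z,D\rangle=\beta\operatorname{tr}Z\ge\frac q{6t}\cdot\frac N2,\qquad\|Z\|_{\rm off}\le q .$$
Lemma B.1(i) gives $s(D)\ge1/(144t^2)$. ∎

### B.4 Relation to Nearly Orthogonal Vectors

Suppose that $N\ge2(d+1)$ unit vectors $u_x\in\mathbb R^d$ have pairwise inner products at most $\zeta\le\frac12$ in magnitude. Put $D_{xy}=\frac12-\langle u_x,u_y\rangle/(2\zeta)$ for $x\ne y$. The argument of Section B.3 gives $\mathbf L\le N/\zeta^2$ and $s(D)\ge c/(\zeta^2d)$. Theorem 5.2 then recovers the known estimate
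$$d\ge \frac{c\log N}{\zeta^2\log(1/\zeta)}$$
(see Alon, 2009). Improving the order of Theorem 5.2 at $\tau=\zeta^{-2}$ would improve this estimate as well.

## C Error Upper Bounds

### C.1 Shrinking a Gram Representation

**Lemma C.1.** *Let $D$ be a normalized distance matrix, and let $G$ be PSD with $\|F-G\|_F\le\eta N$, where $0<\eta\le1$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $G/N$, padded with zeros. For an integer $m\ge1$, put*
$$f_j=\min\{1,j/m\},\qquad h=\frac1N\sum_x(G_{xx}-F_{xx})_+ .$$
*Then*
$$s(D)\le18\min\Big\{\sum_jf_j^2\mu_j^2,\ \ h\max_jf_j\mu_j\Big\}+30\cdot3^m\eta^{1/3}.$$

*Proof.* Write $G_{xy}=\langle\phi_x,\phi_y\rangle$ in dimension at least $m$, with coordinates chosen so that
$$\Sigma:=\frac1N\sum_x\phi_x\phi_x^\top=\operatorname{diag}(\mu_j).$$
Let $A=\operatorname{diag}(f_j)$, $b_x=F_{xx}$ and $\delta=\eta^{1/3}$. Let $v_x$ be the projection of $\phi_x$ onto the first $m$ coordinates. Call $x$ *good* if
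$$\|(I-A)\phi_x\|^2\le b_x+2\delta,$$
and *bad* otherwise.

*Step 1: a net.* On $\mathbb R^m$, let $\|v\|_f^2=\sum_jf_jv_j^2\le\|v\|^2$. For $r>0$, take a maximal subset of $\{\|v\|_f\le2r\}$ that is $r$-separated in the Euclidean norm. The open balls of radius $r/2$ about its points are disjoint and lie in $\{\|v\|_f\le5r/2\}$. Comparing volumes, its size is at most
$$5^m\prod_{j\le m}f_j^{-1/2}=5^m(m^m/m!)^{1/2}\le9^m .$$

Let $\mathcal N$ be the union of these sets over $r_i=2^i\sqrt\delta$, for $0\le i\le\lceil\log_2(1/\delta)\rceil$. Then $|\mathcal N|\le2\cdot9^m/\delta$. Given $v$ with $\|v\|^2\le1/\delta$, take the least $i$ with $\|v\|_f\le2r_i$. Either $r_i^2=\delta$ or $r_i<\|v\|_f$. So some $z\in\mathcal N$ satisfies
$$\|v-z\|^2\le\|v\|_f^2+\delta. \tag{3}$$

*Step 2: few indices are bad.* The mean of $\|v_x\|^2$ is
$$\sum_{j\le m}\mu_j\le\sqrt m\,\|G\|_F/N\le2\sqrt m.$$
Hence at most $2\sqrt m\,\delta N$ indices have $\|v_x\|^2>1/\delta$.

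Assign every other bad index $x$ to a point $z$ satisfying (3) for $v_x$. Let $V_z$ be the set of indices assigned to $z$. For $x\in V_z$,
$$\begin{aligned}2\langle\phi_x,z\rangle-\|z\|^2&=\|v_x\|^2-\|v_x-z\|^2\\ &\ge\sum_j(1-f_j)\phi_{x,j}^2-\delta\\ &\ge\|(I-A)\phi_x\|^2-\delta\ >\ b_x+\delta .\end{aligned}$$

Let $\bar\phi$ and $\bar b$ denote averages over a non-empty $V_z$. The average of $G$ over $V_z\times V_z$ is
$$\|\bar\phi\|^2\ge2\langle\bar\phi,z\rangle-\|z\|^2>\bar b+\delta .$$
The average of $F$ over this block is at most $\bar b$, because $D=\mathcal K(F)$ is non-negative. The block therefore contributes at least $\delta^2|V_z|^2$ to $\|F-G\|_F^2$. Summing over $z$ and applying Cauchy–Schwarz,
$$\sum_z|V_z|\le\sqrt{|\mathcal N|}\,\eta N/\delta\le\sqrt2\cdot3^m\delta N .$$
In total, at most $3^{m+1}\delta N$ indices are bad.

*Step 3: shrinking.* For good $x$, let $\theta_x$ be the least number in $[0,1]$ with
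$$\|\phi_x-\theta_xA\phi_x\|^2\le b_x+2\delta.$$
For bad $x$, let $\theta_x=0$. Put
$$\chi_x=\theta_xA\phi_x,\qquad\psi_x=\phi_x-\chi_x,\qquad\Sigma'=\frac1N\sum_x\chi_x\chi_x^\top,\qquad\kappa=\operatorname{tr}(\Sigma\Sigma').$$
Since $\Sigma'\preceq A\Sigma A\preceq\Sigma$,
$$\operatorname{tr}(\Sigma'^2)\le\kappa\le\sum_jf_j^2\mu_j^2. \tag{4}$$

Let $\lambda=\max_jf_j\mu_j$. Using $u\le1-(1-u)^2$ on $[0,1]$, we get
$$\chi_x^\top\Sigma\chi_x\le\lambda\sum_j\theta_xf_j\phi_{x,j}^2\le\lambda\big(\|\phi_x\|^2-\|\psi_x\|^2\big)\le\lambda(G_{xx}-b_x)_+ .$$
The last step holds because either $\theta_x=0$ or $\|\psi_x\|^2=b_x+2\delta$. Averaging over $x$ gives
$$\kappa\le\lambda h. \tag{5}$$

*Step 4: the embedding.* Send bad indices to $\alpha_x=0$. Give each good index a new orthonormal direction $e_x$, and set
$$\alpha_x=\frac1{\sqrt2}\Big(\psi_x+\sqrt{b_x+2\delta-\|\psi_x\|^2}\;e_x\Big).$$
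By (1), $\|\alpha_x\|^2\le2$. Each pair involving a bad index thus has squared error at most $4$. These pairs contribute at most $24\cdot3^m\delta$ to the mean squared error.

For distinct good $x,y$,
$$\|\alpha_x-\alpha_y\|^2-D_{xy}=2\delta+(F-G)_{xy}+\langle\chi_x,\phi_y\rangle+\langle\phi_x,\chi_y\rangle-\langle\chi_x,\chi_y\rangle .$$
Over all $N^2$ pairs, the last three terms have mean squares $\kappa$, $\kappa$ and $\operatorname{tr}(\Sigma'^2)\le\kappa$. The good pairs therefore contribute at most
$$(2\delta+\eta+3\sqrt\kappa)^2\le18\delta^2+18\kappa.$$
Adding the two contributions and applying (4) and (5) proves the lemma. ∎

### C.2 Proof of Theorem 5.1

Let $E$ be the EDM nearest to $D$. The EDMs form a closed convex cone, so $\|E\|_F\le\|D\|_F\le N$. The PSD matrix $-JEJ$ has trace $\mathbf 1^\top E\mathbf 1/N\le\|E\|_F\le N$. Hence
$$\mathbf T\le\|J(D-E)J\|_F^2\le\mathcal L^*.$$

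If $\mathbf T=0$, then $F$ is PSD and $s(D)=0$. Otherwise let $\Lambda=\log(N^2/\mathbf T)$, which is positive by (1). For $\Lambda<20$, the upper bound follows from $s(D)<1$.

For $\Lambda\ge20$, apply Lemma C.1 to the minimizer $G$ defining $\mathbf T$, with $\eta=e^{-\Lambda/2}$ and $m=\lfloor\Lambda/20\rfloor$. The trace constraint gives $\mu_j\le1/j$, so $\sum_jf_j^2\mu_j^2\le2/m$. Thus
$$s(D)\le36/m+30e^{-\Lambda/10}\le C/\Lambda .$$
Cospectral matrices share the value of $\mathbf T$, which gives the final claim. ∎

### C.3 A Moment Inequality

When $\tau$ is large, the trace of $F_+$ may far exceed $N$. We then control its eigenvalues through high moments of its entries.

**Lemma C.2.** *Let $\phi$ be a finitely supported random vector, $\phi'$ an independent copy, and $m\ge1$ an integer. If $0\le a_j\le1$ and $\sum_ja_j^2\le m$, then*
$$\mathbb E\sum_ja_j\phi_j^2\le4\big(\mathbb E\langle\phi,\phi'\rangle^{2m}\big)^{1/(2m)} .$$

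*Proof.* In multi-index notation,
$$\mathbb E\langle\phi,\phi'\rangle^{2m}=\sum_{|p|=2m}\frac{(2m)!}{p!}(\mathbb E\phi^p)^2\ge\sum_{|p|=m}\frac{(2m)!}{(2p)!}(\mathbb E\phi^{2p})^2 .$$
Jensen's inequality and Cauchy–Schwarz give
$$\Big(\mathbb E\sum_ja_j\phi_j^2\Big)^{2m}\le\Big(\sum_{|p|=m}\frac{m!}{p!}a^p\,\mathbb E\phi^{2p}\Big)^2\le R\cdot\mathbb E\langle\phi,\phi'\rangle^{2m},$$
where
$$R=\binom{2m}m^{-1}\sum_{|p|=m}\prod_j\binom{2p_j}{p_j}a_j^{2p_j}.$$
Using $2^k\le\binom{2k}k\le4^k$, and $(1-u)^{-1}\le e^{2u}$ on $[0,\frac12]$,
$$R\le2^m\sum_{|p|=m}a^{2p}\le4^m\prod_j(1-a_j^2/2)^{-1}\le(4e)^m .$$
Taking roots proves the claim, since $2\sqrt e<4$. ∎

### C.4 Proof of Theorem 5.2

The bound $s(D)\le2\tau$ follows from (2). For the logarithmic bound, we apply Lemma C.1 to $G=F_+$. Since $\sum_xd_x^2\le\tau N$, we have $h=\frac1N\sum_xd_x\le\sqrt\tau$.

*Case $\tau\le1$.* It suffices to show $s(D)\le C\sqrt\tau/\log N$. If $\sqrt\tau\log N\le20$, this follows from $s(D)\le2\tau$.

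Otherwise take $m=\lfloor(\log N)/20\rfloor\ge1$ and $\eta=N^{-1/2}$. By (1), $\operatorname{tr}G/N\le1+h\le2$. So $\mu_j\le2/j$ and $\max_jf_j\mu_j\le2/m$. Lemma C.1 gives
$$s(D)\le36\sqrt\tau/m+30N^{-1/10}.$$
Both terms are $O(\sqrt\tau/\log N)$, because $\sqrt\tau>20/\log N$.

*Case $\tau>1$.* Since $\log(1+\tau)\le2\log(1+\sqrt\tau)$, it suffices to show $s(D)\le C\log(1+\tau)/\log N$. Let
$$m=\Big\lfloor\frac{\log N}{40\log(1+\tau)}\Big\rfloor,\qquad\eta=\sqrt{\tau/N}.$$
If $m=0$, the claim follows from $s(D)<1$. Otherwise $\tau^{m}\le N^{1/40}$ and $3^m\le N^{1/25}$. In particular, $\eta\le1$ and $3^m\eta^{1/3}\le N^{-1/10}$.

Take $\phi_x$ as in Lemma C.1, and let $V=\{x:d_x\le\tau\}$. Because $F_-$ is PSD, its entries on $V\times V$ are at most $\tau$ in magnitude. Therefore
$$\frac1{N^2}\sum_{x,y\in V}(F_-)_{xy}^{2m}\le\frac{\tau^{2m-2}\,\mathbf L}{N^2}\le1 .$$

Let $\phi=\phi_x\mathbf 1[x\in V]$ for a uniformly random $x$. From $G=F+F_-$, (1) and Minkowski's inequality,
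$$(\mathbb E\langle\phi,\phi'\rangle^{2m})^{1/(2m)}\le3.$$
The indices outside $V$ satisfy
$$\frac1N\sum_{x\notin V}\|\phi_x\|^2\le2+\frac1N\sum_x\frac{d_x^2}\tau\le3 .$$
Together with Lemma C.2, this yields
$$\sum_ja_j\mu_j\le15\qquad\text{whenever }0\le a_j\le1\text{ and }\sum_ja_j^2\le m. \tag{6}$$

Taking $a_j=\mathbf 1[j\le m]$ in (6) gives $\mu_j\le15/j$ for $j\le m$. Hence
$$\sum_{j\le m}f_j^2\mu_j^2\le225/m.$$

For the tail, let $R=(\sum_{j>m}\mu_j^2)^{1/2}$. If $R>0$, take
$$a_j=\min\{m/15,\ \sqrt m/R\}\;\mu_j\,\mathbf 1[j>m].$$
These weights are admissible, because $\mu_j\le15/m$ for $j>m$. Whichever term attains the minimum, (6) gives $R^2\le225/m$.

Thus $\sum_jf_j^2\mu_j^2\le450/m$, and Lemma C.1 gives
$$s(D)\le\frac{8100}m+30N^{-1/10}\le\frac{C\log(1+\tau)}{\log N}.\qquad∎$$
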